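# Convergence rates of Bayes-optimal global optimization algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian global optimization starts from a decision problem whose solution is a dynamic programme. Worst-case convergence rates are known for one-step approximations to that solution, such as expected improvement. We obtain rates for the solution itself, and for multi-step lookahead.

Consider a Gaussian-process prior of smoothness $\nu$ in $d$ dimensions. If future improvements are discounted, however slightly, we show the optimal strategy converges at the minimax rate $n^{-\nu/d}$ on balls in the reproducing-kernel Hilbert space of the prior. This holds for every $\nu$ and $d$, and for any depth of lookahead, with no logarithmic loss and no added exploration.

We also treat two undiscounted problems. If each observation has a cost, the Bayes-optimal rule stops with an error of the order of that cost, using the minimax number of observations when $\nu<d/2$. If the budget is uniform over a long window, the Bayes-optimal strategy converges polynomially when $\nu>d$.

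## 1 Introduction

Let $f$ be an unknown function on a compact set $X\subset\mathbb R^d$, which we can evaluate exactly, but only at great expense. A Bayesian who wishes to minimize $f$ will place a prior on it, and then look for the strategy of least expected loss (Močkus, 1974). That strategy is found by dynamic programming. Each point is judged both by the value it may yield, and by its effect on all later choices.

The programme is hard to solve, so it is usually cut off after one step. The result is expected improvement (Jones et al., 1998), which converges on the reproducing-kernel Hilbert space (RKHS) of the prior (Vazquez and Bect, 2010). Bull (2011) showed that the minimax rate on balls in this space is $n^{-\nu/d}$. He also showed that expected improvement nearly attains it when $\nu\le1$, or when random search is added. Guarantees have since been sought for other one-step rules; recent examples are Takeno (2026) and Wang et al. (2026).

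The minimax rate is also attained by a fixed grid. Bull's motivating question was therefore whether a method can do well on average without giving up the worst case. The strongest form of this question concerns the method which does *best* on average. It has become a practical one, as algorithms now plan several steps ahead (Lam et al., 2016; Wu and Frazier, 2019; Jiang et al., 2020).

The theory of such planning is concerned with expected loss. Grünewälder et al. (2010) bound the expected loss of the optimal strategy, and Yue and Al Kontar (2020) compare rollout methods with their base strategies. We know of no worst-case rate for a strategy which plans more than one step ahead. Average-case bounds do not supply one, since the RKHS has prior probability zero.

There are also reasons to doubt that such a rate exists. In discounted bandit problems, the Bayes-optimal strategy can settle on the wrong arm (Brezzi and Lai, 2000). In best-arm identification, it can converge far more slowly than uniform sampling (Komiyama, 2022). In our problem, a planner may choose a point of no immediate value, to prepare for a later measurement. We must rule out its preparing forever.

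Our main result is that, under any discounting, the optimal strategy attains the minimax rate for all $\nu$ and $d$. We then remove the discounting, and give rates when observations have a cost, or when the budget is uncertain. These further rates are minimax only in part of the parameter range. We do not settle the case of a budget known exactly, with neither costs nor discounting.

The proofs never identify the optimal strategy. We show instead that, whatever the design, most observations barely alter the value of future plans. A planner will make such an observation only if it raises that value by enough to justify the delay, and the value cannot keep rising. The first step uses a determinant argument, related to those of Srinivas et al. (2010) and DeVore et al. (2013). The second combines a change of measure with convexity in the posterior mean, a property familiar from work on the knowledge gradient (Frazier et al., 2009).

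Table 1 lists our notation. Section 2 defines the strategies, Section 3 states the results, and Section 4 describes what remains open. Proofs are in Appendix A.

| Symbol | Meaning |
|---|---|
| $x_n$, $z_n$ | design points, and observations $z_n=f(x_n)$ |
| $z_n^*$, $\Delta_n$ | best observation, and loss $z_n^*-\min f$ |
| $\hat f_n$, $s_n$, $Z_n$ | posterior mean, scaled standard deviation, and scaled residual |
| $\omega_{n,t}$, $Q_n$, $G_n$ | lookahead weights, value of a point, and optimal value |
| $c$, $W_n$ | cost of an observation, and optimal risk |
| $\mathcal H$, $\mathcal H_n$ | RKHS of the prior, and of the posterior |
| $e_n$ | direction in which observing $x_{n+1}$ moves $\hat f_n$ |
| $L_n$ | worst-case loss over an RKHS ball |

*Table 1: Notation*

## 2 Non-Myopic Optimization

Let $X$ have non-empty interior. We observe $z_n=f(x_n)$ at points $x_n$ chosen in sequence, and report the best point seen. Our loss is $\Delta_n:=z_n^*-\min f$, where $z_n^*:=\min_{i\le n}z_i$. The first $k\ge1$ points form an initial design, which may be chosen in any way.

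### 2.1 Gaussian Process Models

We use the prior $\pi$ of Bull (2011). Under $\pi$, $f$ is a Gaussian process with covariance $\sigma^2K(x-y)$, where $K(0)=1$, and with a constant mean having a flat prior. Length-scales are absorbed into $K$.

**Assumption 1.** *$K$ is continuous, integrable, symmetric and positive-definite. For some $0<\nu<\infty$, its Fourier transform satisfies $\widehat K(t)=O(\|t\|^{-2\nu-d})$ as $t\to\infty$.*

The Matérn kernel of smoothness $\nu$ satisfies this assumption, and the Gaussian kernel satisfies it for every $\nu$.

After $n\ge1$ observations, the posterior is the law of $\hat f_n+\sigma Z_n$. Here $\hat f_n$ interpolates the data, and $Z_n$ is a continuous centred Gaussian process, whose covariance $K_n$ depends only on $x_1,\dots,x_n$. Set $s_n^2(x):=K_n(x,x)$, and write $\mathbb E_n$ for posterior expectation.

The usual formulae for $\hat f_n$ and $K_n$ make sense for any data, and we always use this version of the posterior. Our strategies are thus defined for every $f$, rather than almost every $f$.

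### 2.2 Lookahead Strategies

A *plan* at time $n$ chooses further points $y_1,y_2,\dots$, each a measurable function of the values seen before it. Its improvement after $t$ steps is
$$M_t:=\Big(z_n^*-\min_{i\le t}f(y_i)\Big)^+,\qquad M_0:=0.$$
Given weights $1=\omega_{n,1}\ge\omega_{n,2}\ge\cdots$ tending to zero, the *value* of the plan is
$$\mathbb E_n\sum_{t\ge1}\omega_{n,t}(M_t-M_{t-1})=\mathbb E_nM_\tau,\tag{1}$$
where $\tau$ is independent of $f$, and $\mathbb P(\tau\ge t)=\omega_{n,t}$. Let $Q_n(x)$ be the supremum of (1) over plans with $y_1=x$, and set $G_n:=\sup_xQ_n(x)$.

**Definition 1.** For $0<\rho\le1$, an $LA(\pi,\omega,\rho)$ strategy chooses:

1. any initial design $x_1,\dots,x_k$; and
2. for $n\ge k$, any $x_{n+1}$ with $Q_n(x_{n+1})\ge\rho G_n$.

Taking $\rho<1$ allows for inexact planning, and for suprema which are not attained. Two choices of weights are of particular interest.

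*Random budgets.* Suppose the total number of observations $N$ is random, and independent of $f$. The strategy minimizing $\mathbb E\Delta_N$ is given by $\rho=1$ and
$$\omega_{n,t}=\mathbb P(N\ge n+t\mid N>n).\tag{2}$$

*Discounted lookahead.* For a discount $0\le\gamma<1$ and depth $1\le\ell\le\infty$, take
$$\omega_{n,t}=\gamma^{t-1}1(t\le\ell).\tag{3}$$
When $\ell=\infty$, this is (2) with a geometric budget. When $\ell=1$, $Q_n(x)$ is the expected improvement, $EI_n(x):=\mathbb E_n(z_n^*-f(x))^+$.

### 2.3 Optimal Stopping Strategies

We may instead charge a cost $c>0$ for each observation, and let the strategy decide when to stop (see Garnett, 2023, Chapter 5). Fix a budget $N\le\infty$. A plan at time $n$ now includes a stopping time $0\le T\le N-n$, and has *risk* $\mathbb E_n[\Delta_{n+T}+cT]$. Let $W_n$ be the infimum of this risk.

**Definition 2.** An $OS(\pi,c,N)$ strategy chooses any initial design, and then at each time $n\ge k$:

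1. stops, if $W_n$ is attained by $T=0$; and otherwise
2. observes the first point of a plan with $T\ge1$, and risk at most $W_n+c/2$.

This includes the exact Bayes rule, whenever the infima are attained. There is no discounting, and each plan may use the whole remaining budget.

## 3 Convergence Rates

We now run these strategies on a fixed function $f$. Let $\mathcal H$ be the RKHS of $K$ on $X$. For a strategy $u$, let $L_n(u,R)$ be the supremum of $\Delta_n$ over $\|f\|_{\mathcal H}\le R$, and over all runs of $u$. If $u$ stops before time $n$, we use its loss on stopping.

For the Matérn kernel, and the other kernels of smoothness $\nu$ considered by Bull (2011, Theorem 1), the minimax loss is $\Theta(n^{-\nu/d})$. The lower bound holds even for the expected loss of a random strategy. Statements that a rate is minimax refer to these kernels.

### 3.1 Reproducing-Kernel Hilbert Spaces

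We will use the following link between expected improvement and the true function.

**Lemma 1** (Bull, 2011, Lemma 8). *Let $\|f\|_{\mathcal H}\le R$. For some $C$ depending only on $R/\sigma$, and all $x\in X$,*
$$C^{-1}(z_n^*-f(x))^+\le EI_n(x)\le(z_n^*-f(x))^++(R+\sigma)s_n(x).$$
*In particular, $\Delta_n\le C\sup_xEI_n(x)$.*

For a myopic strategy, it then remains to show that $s_n(x_{n+1})$ is often small. A planner, however, cares how an observation changes the posterior everywhere, so we must describe that change.

The RKHS $\mathcal H_1$ of $K_1$ consists of the functions $g-g(x_1)$, for $g\in\mathcal H$. Its norm, written $\|\cdot\|$, is the least norm of such a $g$. The RKHS $\mathcal H_n$ of $K_n$ is the subspace of $\mathcal H_1$ vanishing at $x_1,\dots,x_n$. Observing $x_{n+1}$ moves the posterior mean by a multiple of
$$e_n:=K_n(\cdot,x_{n+1})/s_n(x_{n+1}),$$
a unit vector spanning $\mathcal H_n\ominus\mathcal H_{n+1}$. If $s_n(x_{n+1})=0$, we set $e_n:=0$.

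The function $e_n$ can be large even when $s_n(x_{n+1})$ is small, as when two nearby points reveal a derivative. Usually, however, it is close to a perturbation which the new posterior can barely detect.

**Lemma 2.** *The following hold for every sequence $x_n\in X$, with $C$ depending only on $X$, $K$ and $\nu$.*

1. *Let $b>0$ and $0<\eta\le1$. For all but $Cb^{-d/\nu}\eta^{-2}$ times $n$, some $v\in\mathcal H_{n+1}$ has $\|v\|\le\eta$ and $\|e_n-v\|_\infty\le b$.*
2. *If $\nu>d/2$ and $0<\lambda\le1$, there are $v_n\in\mathcal H_{n+1}$ and $\eta_n\ge0$ with*
$$\|v_n\|\le\eta_n,\qquad\|e_n-v_n\|_\infty\le C\lambda\eta_n,\qquad\sum_n\min(1,\eta_n^2)\le C\lambda^{-d/\nu}.$$
3. *The sum of $\|e_n\|_\infty$ over any $j$ times is at most $Cj^{1-\nu/d}$ if $\nu<d/2$, and at most $C\sqrt j\log(2j)$ if $\nu=d/2$.*

### 3.2 Discounted Horizons

We can now state our main result.

**Theorem 1.** *Let $n>k$. Suppose that for some $0\le\gamma<\rho$,*
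$$\omega_{j,t+1}\le\gamma\,\omega_{j+1,t},\qquad k\le j<n,\quad t\ge1,\tag{4}$$
*and set $\kappa:=\rho-\gamma$. Then for any $R>0$,*
$$L_n(LA(\pi,\omega,\rho),R)\le C\kappa^{-1}\big(\kappa^3(n-k)\big)^{-\nu/d},$$
*where $C$ depends only on $X$, $K$, $\nu$, $\sigma$ and $R$.*

The weights (3) satisfy (4). Discounted lookahead therefore converges at the minimax rate, with a constant independent of its depth, and without knowledge of $R$.

For the weights (2), condition (4) says that $\mathbb P(N>j+1\mid N>j)\le\gamma$. The Bayes-optimal strategy for a geometric or Poisson budget thus attains the minimax rate too. As the bound is polynomial in $\kappa$, we keep the minimax exponent even if $\kappa=n^{-o(1)}$.

The condition $\rho>\gamma$ is sharp. With weights (3) and $\ell=\infty$, repeating an observation merely delays the best plan, so $Q_n(x_1)=\gamma G_n$. A strategy with $\rho=\gamma$ may then observe $x_1$ forever.

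The case $\ell=1$ shows that expected improvement is minimax for all $\nu$. That case is much easier, and we do not claim it as new. It can be deduced from Lemma 1 and known bounds on posterior variances along arbitrary sequences (Wenzel et al., 2023; Li and Siegel, 2024).

### 3.3 Costly Observations

Without discounting, a cost per observation gives the planner a different reason not to delay. Define
$$m_c:=\begin{cases}c^{-d/\nu},&\nu<d/2,\\ c^{-3d/(\nu+d)}\log^2(1/c),&\nu\ge d/2.\end{cases}$$

**Theorem 2.** *For any $R>0$, there are $C,c_0>0$ with the following property. If $c\le c_0$, $k+2Cm_c\le N\le\infty$ and $\|f\|_{\mathcal H}\le R$, then every $OS(\pi,c,N)$ strategy stops by time $k+Cm_c$, with loss at most $Cc$.*

The Bayesian stopping rule is therefore valid on the whole ball, for all $\nu$. By the minimax lower bound, any method guaranteeing loss $O(c)$ needs $\Omega(c^{-d/\nu})$ observations. Our bound on their number is thus optimal when $\nu<d/2$, and optimal up to logarithms when $\nu=d/2$. For larger $\nu$, it is less than the cube of the optimal number.

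We also obtain a minimax strategy which plans over the whole of a fixed budget.

**Corollary 1.** *If $\nu<d/2$, there is a constant $A>0$ such that, for every fixed $k$ and $R$,*
$$L_N(OS(\pi,AN^{-\nu/d},N),R)=O(N^{-\nu/d}).$$

### 3.4 Long Horizons

Theorem 1 is informative once $n$ is large compared with the planning horizon. For smooth priors, we can also treat a horizon as long as the run itself, with no costs at all.

**Theorem 3.** *Let $\nu>d$, and let the budget be uniform on $\{N_0+1,\dots,N_0+w\}$, where $N_0\ge k$. Suppose $u$ is Bayes-optimal or, more generally, that $Q_n(x_{n+1})\ge G_n-e^{-w}$ for the weights (2). Then for any $R>0$, and $N_0+w/2\le n\le N_0+w$,*
$$L_n(u,R)\le Cw^{-(\nu-d)/(3d)},$$
*where $C$ does not depend on $N_0$ or $w$.*

With $N_0=k$, this covers the strategy minimizing the expected area under the loss curve. With $w$ a small multiple of $N_0$, it covers a budget known to within a small percentage. For the Gaussian kernel, the loss decays faster than any power of $w$.

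## 4 Conclusions

Under discounting, the best strategy on average also has the best possible rate in the worst case. Better planning thus carries no penalty in rate, and needs no added random search. The undiscounted problems of Theorems 2 and 3 have worst-case guarantees as well. We do not know whether their exponents can be raised to the minimax one when $\nu>d/2$.

The case of a known budget, with no costs, remains open. Any positive result there must use more than approximate optimality. Given the initial data, the optimal improvement in $\ell$ steps increases to a finite limit as $\ell\to\infty$. Hence for fixed $\rho<1$, a strategy in Definition 1 may repeat $x_1$ until only a bounded number of steps remain. Its worst-case loss then does not tend to zero as the budget grows.

Finally, we have held the prior fixed. A planner which refits its prior at every step may abandon its own plans, and our arguments do not cover this.

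## A Proofs

Write $p:=\nu/d$, and rescale $f$ and $c$ so that $\sigma=1$. Constants $C$ may change from line to line, and depend only on $X$, $K$, $\nu$ and $R$.

Fix $f$ with $\|f\|_{\mathcal H}\le R$, and a run of the strategy. From now on $z_n$, $\Delta_n$, $G_n$ and $W_n$ refer to this run, and $F$ denotes a random function drawn from a posterior.

The function $f-\hat f_n$ is the projection of $f-z_1$ onto $\mathcal H_n$. Thus
$$\hat f_{n+1}=\hat f_n+\xi_ne_n,\qquad\xi_n:=\langle f-z_1,e_n\rangle,\qquad\sum_n\xi_n^2\le R^2.$$
The planner at time $n$ believes this coefficient to be standard normal. It therefore believes the next posterior mean will be
$$\hat f_{n+1}+\zeta_ne_n,\qquad\zeta_n\sim N(-\xi_n,1).\tag{5}$$

We have $\|u\|_\infty\le2\|u\|$ on $\mathcal H_1$, so $\|\hat f_n-z_1\|_\infty\le2R$. By Assumption 1, $K$ is Hölder continuous, so $\mathbb E\|Z_1\|_\infty^2\le C$. The same bound holds for $Z_n$ by Jensen's inequality, since $Z_1$ is distributed as $Z_n$ plus an independent centred process.

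We will also use the Cameron–Martin theorem (Bogachev, 1998, §2.4). For $u\in\mathcal H_n$, the law of $Z_n+u$ has density
$$\Lambda=\exp\big(\|u\|Y-\|u\|^2/2\big)\tag{6}$$
with respect to that of $Z_n$, where $Y=Y(Z_n)$ is standard normal.

### A.1 Reproducing-Kernel Hilbert Spaces

We begin by splitting $\mathcal H_1$ into scales. In this subsection, constants do not depend on $R$.

**Lemma 3.** *There are mutually orthogonal projections $P_0,P_1,\dots$ in $\mathcal H_1$, with $\operatorname{rank}P_i\le2^i$, such that*
$$\|u\|_\infty\le C\sum_{i\ge0}2^{-ip}\|P_iu\|,\qquad u\in\mathcal H_1.\tag{7}$$

*Proof.* Given $u$, let $g$ be the function of least norm in the RKHS of $K$ on $\mathbb R^d$ with $g-g(x_1)=u$ on $X$. The map $u\mapsto g$ is a linear isometry, and $\|u\|^2=\int|\widehat g|^2/\widehat K$ (Bull, 2011, Lemmas 1 and 2). By Assumption 1, the Sobolev norm of $g$ of order $\nu+d/2$ is at most $C\|u\|$.

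Fix a smooth function $\chi$, equal to 1 on $X$ and supported inside a cube. The Fourier coefficients $a_j$ of $\chi g$ on this cube satisfy
$$\sum_{j\in\mathbb Z^d}(1+|j|)^{2\nu+d}|a_j|^2\le C\|u\|^2.$$
If $a_j=0$ for $|j|_\infty\le J$, Cauchy–Schwarz gives
$$\|u\|_\infty\le2\sum_j|a_j|\le C(1+J)^{-\nu}\|u\|.$$
These are $(2J+1)^d$ real linear conditions. Hence for each $i\ge0$ there is a closed subspace $E_i$, of codimension at most $2^i$, on which $\|u\|_\infty\le C2^{-ip}\|u\|$.

Set $V_0:=\mathcal H_1$ and $V_{i+1}:=V_i\cap E_i$, and let $P_i$ project onto $V_i\ominus V_{i+1}$. On $V_i$ we have $\|u\|_\infty\le C2^{-ip}\|u\|$. In particular $\bigcap_iV_i=\{0\}$, so $u=\sum_iP_iu$, and (7) follows. ∎

The next lemma measures how well each $e_n$ can be imitated within $\mathcal H_{n+1}$.

**Lemma 4.** *Let $\beta_i\ge0$ satisfy $S:=\sum_i2^i\log(1+\beta_i)<\infty$, and set $|u|_\beta^2:=\sum_i\beta_i\|P_iu\|^2$. Define*
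$$\eta_n^2:=\min_{v\in\mathcal H_{n+1}}\big(\|v\|^2+|e_n-v|_\beta^2\big).$$
*Then $\sum_n\log(1+\eta_n^2)\le S$.*

*Proof.* We may discard times with $e_n=0$, as then $\eta_n=0$. The remaining $e_n$ are orthonormal. Let $B:=\sum_i\beta_iP_i$, and give $\mathcal H_1$ the equivalent inner product $\langle(I+B)\,\cdot\,,\cdot\,\rangle$.

For $v\in\mathcal H_{n+1}$ we have $\|e_n-v\|^2=1+\|v\|^2$. So in the new inner product, $1+\eta_n^2$ is the squared distance from $e_n$ to $\mathcal H_{n+1}$. For $n\le J$, this is at most the squared distance from $e_n$ to the span of $e_{n+1},\dots,e_J$.

The product of these last squared distances is the Gram determinant of $e_1,\dots,e_J$ in the new inner product. This is the determinant of the compression of $I+B$ to their span. By the min–max principle, it is at most $\prod_i(1+\beta_i)^{2^i}=e^S$. Now let $J\to\infty$. ∎

*Proof of Lemma 2.* For an integer $m\ge0$, consider the weights
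$$\beta_i:=4^{p(m-i)}(1+|m-i|)^4,$$
which satisfy $\sum_i2^{-ip}\beta_i^{-1/2}\le C2^{-mp}$. Below, $v_n$ denotes the minimizer in Lemma 4.

1. If $b\ge2$, take $v=0$. Otherwise, use these weights for $i\le m$, and zero weights for $i>m$. Then $S\le C2^m$, and (7) gives
$$\|u\|_\infty\le C2^{-mp}(|u|_\beta+\|u\|).$$
Whenever $\eta_n\le\eta$, we thus have $\|v_n\|\le\eta$ and $\|e_n-v_n\|_\infty\le3C2^{-mp}$. Take the least $m$ making this bound at most $b$, so that $2^m\le Cb^{-1/p}$. By Lemma 4, $\eta_n>\eta$ at most $2S/\eta^2$ times.

2. Use the weights for all $i$, with the least $m$ such that $2^{-mp}\le\lambda$. Since $2p>1$, we again have $S\le C2^m\le C\lambda^{-1/p}$. Now (7) gives $\|u\|_\infty\le C\lambda|u|_\beta$, and the claim follows from Lemma 4.

3. By Bessel's inequality, $\sum_n\|P_ie_n\|^2\le2^i$. By (7) and Cauchy–Schwarz, the sum in question is at most
$$C\sum_i2^{-ip}\min\big(j,\sqrt{2^ij}\big).$$
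Splitting this sum where $2^i$ passes $j$ gives the result. ∎

### A.2 Discounted Horizons

We first regard the optimal value as a function of the predicted improvement. For continuous $h$ on $X$, let
$$\mathcal G_n(h):=\sup\mathbb E\max_{i\le\tau}\big(h(y_i)+Z_n(y_i)\big)^+,$$
where $\tau$ is as in (1), and the supremum is over plans which observe $Z_n$. As $Z_n$ is symmetric,
$$G_n=\mathcal G_n(h_n),\qquad h_n:=z_n^*-\hat f_n.$$
In particular, $G_n\le C$.

For a fixed plan, the points $y_i$ do not depend on $h$. Hence $\mathcal G_n$ is convex, non-decreasing, and 1-Lipschitz in supremum norm. In directions belonging to $\mathcal H_n$, we can say more.

**Lemma 5.** *If $\mathcal G_n(h)\le a$, $u\in\mathcal H_n$ and $q\ge1$, then*
$$\mathcal G_n(h+u)\le\mathcal G_n(h)+\|u\|_\infty^{1/q}a^{1-1/q}e^{(q-1)\|u\|^2/2}.$$

*Proof.* The case $q=1$ is the Lipschitz bound, so suppose $q>1$. Fix a plan, let $M$ be its improvement at time $\tau$ under $h+u$, and set $b:=\|u\|_\infty$. We split
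$$M=(M-b)^++\min(M,b).$$
The first term is at most the improvement of the same plan under $h$, so has mean at most $\mathcal G_n(h)$.

For the second term, define a new plan, which subtracts $u(y)$ from each value observed at $y$, and passes the result to the old plan. Let $\Psi(Z_n)$ be its improvement at time $\tau$ under $h$, capped at $b$. Then
$$0\le\Psi\le b,\qquad\mathbb E\Psi(Z_n)\le a,\qquad\min(M,b)=\Psi(Z_n+u).$$
By (6) and Hölder's inequality,
$$\mathbb E\Psi(Z_n+u)=\mathbb E[\Psi(Z_n)\Lambda]\le b^{1/q}a^{1-1/q}(\mathbb E\Lambda^q)^{1/q}.$$
The last factor equals $e^{(q-1)\|u\|^2/2}$. Taking the supremum over plans completes the proof. ∎

Applying this bound at every scale, we find that most observations have little effect on the value.

**Lemma 6.** *Let $a>0$ and $0<\delta\le1/2$. For all but $C\delta^{-2}(\delta a)^{-1/p}$ times $n$:*

1. *$s_n(x_{n+1})\le2\delta a$; and*
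2. *whenever $\mathcal G_{n+1}(h)\le a$ and $\zeta\in\mathbb R$,*
$$\mathcal G_{n+1}(h+\zeta e_n)\le\mathcal G_{n+1}(h)+16\delta a(1+|\zeta|)e^{\zeta^2/8}.$$

*Proof.* Consider times $n$ at which, for every $j\ge1$, some $v_j\in\mathcal H_{n+1}$ satisfies
$$\|v_j\|\le\delta/(4j^3),\qquad\|e_n-v_j\|_\infty\le2^j\delta a.$$
By Lemma 2(1), the number of other times is at most
$$C\sum_j(2^j\delta a)^{-1/p}j^6\delta^{-2}\le C\delta^{-2}(\delta a)^{-1/p}.$$
The first claim holds because $s_n(x_{n+1})=(e_n-v_1)(x_{n+1})$.

For the second, set $\theta_j:=\delta/j^2$ and $u_j:=(v_j-v_{j+1})/\theta_j$. Then $\sum_j\theta_j\le2\delta\le1$, and $\sum_j\theta_ju_j$ converges uniformly to $v_1$. Moreover,
$$\|u_j\|\le1/(2j),\qquad\|u_j\|_\infty\le3j^22^ja\le7^ja.$$
Lemma 5, with $q=j$, gives
$$\mathcal G_{n+1}(h+\zeta u_j)-\mathcal G_{n+1}(h)\le7a(1+|\zeta|)e^{\zeta^2/8}.$$
By convexity and continuity,
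$$\mathcal G_{n+1}(h+\zeta v_1)-\mathcal G_{n+1}(h)\le14\delta a(1+|\zeta|)e^{\zeta^2/8}.$$
Replacing $v_1$ by $e_n$ adds at most $2\delta a|\zeta|$. ∎

We can now prove the theorem. We will show that $G_j$ grows geometrically, apart from a limited number of exceptional steps. Since $G_j$ is bounded, this limits the length of the run.

*Proof of Theorem 1.* As $G_j\ge\sup_xEI_j(x)$, Lemma 1 gives
$$\Delta_j\le CG_j.\tag{8}$$
The loss is non-increasing, so it suffices to bound $\varepsilon:=\frac12\min_{k\le j\le n}G_j$. We may assume $\varepsilon>0$.

Let $k\le j<n$, and set $I_j:=z_j^*-z_{j+1}^*$. Consider a plan at time $j$ which starts at $x_{j+1}$. After its first observation, its best value is at most $z_j^*$. By (5), its predicted improvement is then at most $h_{j+1}+I_j-\zeta_je_j$. Conditioning on that observation, and using (4), we obtain
$$\rho G_j\le Q_j(x_{j+1})\le EI_j(x_{j+1})+\gamma I_j+\gamma\,\mathbb E\,\mathcal G_{j+1}(h_{j+1}-\zeta_je_j).\tag{9}$$

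Say step $j$ has *level* $a=2^i\varepsilon$ if $a/4<G_j\le a/2$. Every step has a level, with $i\ge2$ and $a\le C$. Fix $\delta\le1/2$, to be chosen below. Call a step of level $a$ *exceptional* if $I_j>\delta a$, or if the conclusions of Lemma 6 fail for this $a$.

By (8), the total improvement from the first step of level $a$ onwards is at most $Ca$. So at most $C/\delta$ steps of level $a$ have $I_j>\delta a$. Together with Lemma 6, this shows the number of exceptional steps of level $a$ is at most
$$C\delta^{-2}(\delta a)^{-1/p}.\tag{10}$$

Suppose step $j$ has level $a$, and is not exceptional. We claim that
$$G_{j+1}\ge(1+\kappa/2)G_j.\tag{11}$$
This is clear if $G_{j+1}>a$. Otherwise, we may apply Lemma 6 with $h=h_{j+1}$. Since $|\xi_j|\le R$, the variable $(1+|\zeta_j|)e^{\zeta_j^2/8}$ has bounded mean. By Lemma 1, also $EI_j(x_{j+1})\le C\delta a$. Hence (9) gives
$$\rho G_j\le\gamma G_{j+1}+C_1\delta G_j,$$
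for a constant $C_1\ge1$. Choose $\delta:=\kappa/(2C_1)$. Then $\gamma G_{j+1}\ge(\gamma+\kappa/2)G_j$, which forces $\gamma>0$ and implies (11).

At such steps, therefore, $\log(G_{j+1}/G_j)\ge\kappa/3$. At an exceptional step of level $2^i\varepsilon$, we still have $G_{j+1}\ge\varepsilon$, so $\log(G_{j+1}/G_j)\ge-i$. Summing over $j$, and using (10),
$$\frac{\kappa(n-k)}3\le\log\frac C\varepsilon+C\sum_{i\ge2}(i+1)\delta^{-2}(\delta2^i\varepsilon)^{-1/p}\le C\kappa^{-2}(\kappa\varepsilon)^{-1/p}.$$
Thus $\varepsilon\le C\kappa^{-1}(\kappa^3(n-k))^{-p}$, as required. ∎

### A.3 Costly Observations

For the undiscounted problems, we work with the risk in place of the value. Given a continuous $m$, let $F=m+Z_n$. For a plan at time $n$, write
$$\Delta^F_t:=\min\{F(x_1),\dots,F(x_n),F(y_1),\dots,F(y_t)\}-\min F.$$
For Theorem 2, and for Theorem 3 with $n>N_0$, we define respectively
$$\mathcal W_n(m):=\inf\mathbb E[\Delta^F_T+cT],\qquad\mathcal W_n(m):=\inf\frac1w\sum_{t=0}^{N_0+w-n}\mathbb E\Delta_t^F,\tag{12}$$
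and in both cases set $W_n=\mathcal W_n(\hat f_n)$.

Describing plans in terms of $Z_n$, we see that $\mathcal W_n$ is 2-Lipschitz in supremum norm. As $\Delta_t^F$ is at most the oscillation $\operatorname{osc}F:=\max F-\min F$, we also have $0\le W_n\le C$.

We first bound the loss of a simple plan, available from any state.

**Lemma 7.** *For any $n$ and $m$, there is a plan with*
$$\mathbb E\Delta_t^F\le Ct^{-p}\sqrt{\log t},\qquad t\ge2.$$

*Proof.* At odd steps, maximize the posterior variance given $x_1,\dots,x_n$ and the earlier odd steps. At even steps, minimize the corresponding posterior mean.

Suppose the largest standard deviation after $j$ odd steps exceeds $b$. Then so did the standard deviation at each of those steps. For the design consisting of $x_1,\dots,x_n$ and the odd steps, all $j$ are therefore excluded times in Lemma 2(1), with $\eta=1$. Hence the residual process $Z'$ after $j$ odd steps has standard deviation at most $Cj^{-p}$ everywhere.

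The canonical metric of $Z'$ is dominated by that of $Z_1$, which has polynomial covering numbers. Dudley's entropy bound (Adler and Taylor, 2007, §1.3) then gives
$$\mathbb E\|Z'\|_\infty\le Cj^{-p}\sqrt{\log(2j)}.$$
The next even step ensures that $\Delta^F_{2j}\le2\|Z'\|_\infty$. ∎

Next, we need a counterpart to Lemma 5.

**Lemma 8.** *Consider either risk in (12). Let $0<\alpha\le1/2$, with $\alpha\le c\le1$ in the first case, and set $D:=\log(1/\alpha)$. For any $v\in\mathcal H_{n+1}$,*
$$\mathbb E\,\mathcal W_{n+1}(\hat f_{n+1}+\zeta_ne_n)\ge\big(1-C\sqrt D\|v\|\big)W_{n+1}-C\|e_n-v\|_\infty-C\alpha^2.$$

*Proof.* Write $m:=\hat f_{n+1}$ and $Z:=Z_{n+1}$. We will show that for $u\in\mathcal H_{n+1}$,
$$\mathcal W_{n+1}(m+u)\ge\big(1-7\sqrt D\|u\|\big)W_{n+1}-C\alpha^2.\tag{13}$$
The lemma follows on taking $u=\zeta_nv$, and using the Lipschitz bound and $\mathbb E|\zeta_n|\le1+R$.

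We may assume $7\sqrt D\|u\|\le1$, as otherwise (13) is trivial. Then the oscillations of $m+Z$ and $m+u+Z$ have bounded second moments.

Choose a plan within $\alpha^2$ of optimal for $m+u$. In the first case of (12), it has $\mathbb ET\le C/\alpha$, so $\mathbb P(T>\alpha^{-5})\le C\alpha^4$. We stop it by time $\lceil\alpha^{-5}\rceil$, which by Cauchy–Schwarz adds at most $C\alpha^2$ to its risk.

Now describe the plan in terms of the observed values of $F$, so that it can be run under either mean. Its loss is a function $\Psi(F)$, with $0\le\Psi(F)\le\operatorname{osc}F+2\alpha^{-5}$. It satisfies
$$\mathbb E\Psi(m+u+Z)\le\mathcal W_{n+1}(m+u)+C\alpha^2,\qquad\mathbb E\Psi(m+Z)\ge W_{n+1}.$$

In (6), the event $Y<-6\sqrt D$ has probability at most $\alpha^{18}$. It thus contributes at most $C\alpha^4$ to $\mathbb E\Psi(m+Z)$. Off this event, $\Lambda\ge1-7\sqrt D\|u\|$. Hence
$$\mathbb E\Psi(m+u+Z)=\mathbb E[\Psi(m+Z)\Lambda]\ge\big(1-7\sqrt D\|u\|\big)\big(W_{n+1}-C\alpha^4\big),$$
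which gives (13). ∎

To prove the theorem, we note that each observation must repay at least half its cost, by reducing the expected risk.

*Proof of Theorem 2 and Corollary 1.* Suppose the strategy stops at a time $n<N$. Then stopping is no worse than making one more observation, so $EI_n(x)\le c$ for all $x$. By Lemma 1, $\Delta_n\le Cc$. It remains to bound the stopping time.

If the strategy continues at time $n$, then conditioning its plan on the first observation gives
$$W_n\ge c/2+\mathbb E\,\mathcal W_{n+1}(\hat f_{n+1}+\zeta_ne_n).\tag{14}$$
Suppose it continues at times $k,\dots,k+j-1$.

*The case $p\le1/2$.* By (14) and the Lipschitz bound,
$$c/2\le W_n-W_{n+1}+2(1+|\xi_n|)\|e_n\|_\infty.$$
We sum over $n$, using $\|e_n\|_\infty\le2$, $\sum\xi_n^2\le R^2$ and Lemma 2(3). For $p<1/2$, we obtain
$$cj/2\le C+4R\sqrt j+C_0j^{1-p},\tag{15}$$
where $C_0$ does not depend on $R$. Thus $j\le Cc^{-1/p}$. For $p=1/2$, we obtain $cj\le C\sqrt j\log(2j)$, so $j\le Cc^{-2}\log^2(1/c)$.

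For the corollary, take $c=4C_0N^{-p}$. Then (15) fails for $j=N-k$ once $N$ is large. The strategy therefore stops before time $N$, with loss $O(N^{-p})$.

*The case $p>1/2$.* Set
$$t:=\lceil c^{-1/(1+p)}\rceil,\qquad D:=\log(1/c),\qquad\lambda:=Dc^{p/(1+p)}.$$
For small $c$, we have $\lambda\le1$ and $2\le t\le m_c$. Suppose $k+j+t\le N$. At each time $n\le k+j$ we may then run the plan of Lemma 7 for $t$ steps, so $W_n\le C\lambda/\sqrt D$.

Take $v_n$ and $\eta_n$ from Lemma 2(2), and apply Lemma 8 with $\alpha=c$. With (14), this gives
$$c/2\le W_n-W_{n+1}+C\lambda\min(1,\eta_n)+Cc^2.$$
(When $\eta_n>1$, we use only that $W_{n+1}\le C\lambda$, and that risks are non-negative.) For small $c$, summing and applying Cauchy–Schwarz,
$$cj/4\le C\lambda\sqrt{j\lambda^{-1/p}}.$$
Hence
$$j\le Cc^{-2}\lambda^{2-1/p}\le Cc^{-3/(1+p)}D^2=Cm_c.$$

In each case, take the constant in the theorem sufficiently large. The budget then admits a value of $j$ exceeding the bound just proved, so the strategy must have stopped before reaching it. ∎

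### A.4 Long Horizons

Here the price of delay is the chance that the budget runs out. This price is proportional to the current expected loss, so we will follow the logarithm of the risk.

*Proof of Theorem 3.* We have $p>1$, and may assume $w$ is large. Use the second risk in (12), and let $r_n:=\mathbb E\Delta_0^F$ be the posterior expected loss at time $n$. Then $\sup_xEI_n(x)\le r_n\le C$, so Lemma 1 gives $\Delta_n\le Cr_n$. Set
$$\varepsilon:=w^{-(p-1)/3},\qquad\lambda:=\varepsilon^{1-1/p}/w,\qquad\alpha:=w^{-p},\qquad D:=\log(1/\alpha).$$
It suffices to show that $r_n<\varepsilon$ for some $N_0<n\le N_0+w/2$. Suppose not, and consider these times $n$.

The risk of a plan is a constant, less $(N_0+w-n)/w$ times its value (1). So plans starting at $x_{n+1}$ come within $Ce^{-w}$ of the optimal risk. Conditioning on their first observation,
$$W_n\ge r_n/w+\mathbb E\,\mathcal W_{n+1}(\hat f_{n+1}+\zeta_ne_n)-Ce^{-w}.$$

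Take $v_n$ and $\eta_n$ from Lemma 2(2), and write $U_n:=W_n+\lambda$. Both $e^{-w}$ and $\alpha^2$ are $o(\varepsilon/w)$, so Lemma 8 gives
$$\big(1-C_2\sqrt D\eta_n\big)U_{n+1}\le U_n-r_n/(2w),\tag{16}$$
for a constant $C_2$.

We next compare $r_n$ with $U_n$. The plan of Lemma 7 has $\mathbb E\Delta_t^F\le r_n$ for all $t$, and $\mathbb E\Delta_t^F\le C\sqrt D\,t^{-p}$ for $2\le t\le w$. Summing the smaller of these bounds over $t$, and using $r_n\ge\varepsilon$,
$$U_n\le C\sqrt D\,r_n^{1-1/p}/w.$$
The right side of (16) is thus at most $(1-b)U_n$, where $b:=\varepsilon^{1/p}/(C\sqrt D)$.

It follows that
$$\log(U_{n+1}/U_n)\le-b+CD^{3/2}\min(1,\eta_n).$$
If $C_2\sqrt D\eta_n\le1/2$, this comes from taking logarithms in (16). Otherwise, it holds because $\lambda\le U_n,U_{n+1}\le C$, so that the left side is at most $CD$.

Summing over the $\lfloor w/2\rfloor$ times $n$, and applying Cauchy–Schwarz,
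$$b\lfloor w/2\rfloor\le CD+CD^{3/2}\sqrt{w\lambda^{-1/p}}.$$
Therefore $w\varepsilon^{2/p}\lambda^{1/p}\le CD^4$. The left side equals $w^{(p-1)/(3p^2)}$, while $D=p\log w$. For large $w$, this is a contradiction. ∎
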